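# A Deterministic Linear-Time Approximation Scheme for Degree-restricted MST in Fixed Dimension, for Degree Bounds at Least 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic linear-time approximation scheme for the Euclidean degree-restricted MST problem in every fixed dimension $k\ge2$. The input consists of $n$ points in $\mathbb R^k$, a degree bound of at least 3 for each point, and $\epsilon\in(0,1)$. The scheme returns a spanning tree that obeys all the bounds and costs at most $1+\epsilon$ times the optimum. It takes time $2^{O(1/\epsilon^{k-1})}\,n$ on a real RAM with the floor function. The scheme of Arora and Chang takes time $n^{O(\log^5 n)}$ in the plane.

We also show that, for a common degree bound $d$ with $3\le d\le 2k-1$, a scheme running in time $2^{o(1/\epsilon^{k-1})}\mathrm{poly}(n)$ would solve gap 3SAT in subexponential time.

## 1 Introduction

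An instance of the *degree-restricted minimum spanning tree problem* (DRMST) is a set $X$ of $n$ points in $\mathbb R^k$ together with a bound $d$. The task is to connect the points by a shortest tree in which no degree exceeds $d$. For $d=2$ this is the path version of TSP. In the plane the problem is NP-hard for $d=3$ [24] and $d=4$ [14], while for $d\ge5$ some minimum spanning tree meets the bound. We treat the more general form in which each point $v$ has its own bound $b(v)\ge3$.

An *approximation scheme* takes a parameter $\epsilon>0$ and finds a solution within a factor $1+\epsilon$ of the optimum. Arora [1] and Mitchell [22] gave polynomial-time schemes for Euclidean TSP. For fixed $\epsilon$ and $k$, Rao and Smith [26] lowered the time to $O(n\log n)$, and Bartal and Gottlieb [3] lowered it to randomized $O(n)$. Kisfaludi-Bak, Nederlof and Węgrzycki [20] achieved $2^{O(1/\epsilon^{k-1})}n\log n$, and Mömke and Zhou [23] achieved $2^{O(1/\epsilon^{k-1})}n$, both with randomization.

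These schemes cut a solution along a boundary and reconnect the pieces locally. A piece of a degree-restricted tree may have no spare degree near the cut, so they do not apply directly to DRMST. Arora and Chang [2] overcame this by following paths down to nodes with spare degree. For fixed $\epsilon$ and $d\ge3$ their scheme takes time $n^{O(\log^{2k+1}n)}$, and we know of no faster published scheme. Other work compares the tree with the unrestricted MST and obtains constant factors, starting with Khuller, Raghavachari and Young [19]. In the plane the factors are now 1.402 for $d=3$ [10] and 1.1381 for $d=4$ [18]. In arbitrary dimension the factor is 1.514 for $d=3$ [17].

In this paper we give a deterministic scheme with running time $2^{O(1/\epsilon^{k-1})}n$, for fixed $k$ and all bounds $b(v)\ge3$ (Theorem 1). This matches the TSP bound of [23] without using randomness. As in [3, 23], the machine has a floor operation.

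We also give a reduction from gap 3SAT for common bounds $3\le d\le2k-1$ (Theorem 12). It shows that a smaller order of growth in the exponent would contradict Gap-ETH. Refutations of ETH have recently been claimed (see the discussion in [4]), so we state the result as a reduction and make no unconditional claim of optimality.

The main step concerns the optimum tree. We show that after doubling edges of total length $O(\epsilon)\,\mathrm{OPT}$, only $O(1/\epsilon^{k-1})$ undoubled edges leave any cell of a suitable quadtree. Doubled edges can be patched without regard to degrees.

Several ingredients come from earlier work. Our chains are a variant of the rearrangeable paths of [2], and degrees are repaired by the adoptions of Fekete et al. [13]. Our packing lemma plays the role of the packing property for TSP [5]. Doubled edges are handled by a form of the sparsity-sensitive patching of [20], and like [20] we use the rank-based method [7] in the dynamic program. Patching a known light spanner, and choosing the shift with its help, go back to [26]. Shifts with an odd denominator are from Chan [9].

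## 2 Degree-Restricted MST

Throughout, $k\ge2$ is fixed and constants may depend on $k$. Logarithms are binary, and $\log^+x=\max(0,\log x)$. The length of an edge is $|e|$, and the total length of a set $E$ of edges is $\mathrm{cost}(E)$. A spanning tree of $X$ is *feasible* if each $v$ has degree at most $b(v)$. The least cost of a feasible tree is OPT. The machine is a real RAM with the floor function and the usual word operations.

**Theorem 1.** *For every fixed $k\ge2$ there is a deterministic algorithm that, given $n$ points in $\mathbb R^k$, bounds $b(v)\ge3$ and $\epsilon\in(0,1)$, finds a feasible tree of cost at most $(1+\epsilon)\mathrm{OPT}$ in time $2^{O(1/\epsilon^{k-1})}n$.*

We first replace the degree constraints by flow constraints, following [13]. The *surplus* of a vertex in a directed multigraph is its outdegree minus its indegree.

**Lemma 2 (Adoption Lemma).** *Let $G$ be a loopless directed multigraph whose vertex set contains $X$, and in which every vertex is reachable from a point $o\in X$. Suppose the surplus is at most $b(o)$ at $o$, at most $b(v)-2$ at every other $v\in X$, and at most $0$ outside $X$. Then there is a feasible tree whose edges are represented by arc-disjoint walks of $G$ between their endpoints.*

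**Proof.** Take a spanning arborescence rooted at $o$, and let $R$ be the set of unused arcs. Let $c(v)$ be the number of children of $v$. Let $\mathrm{cap}(v)$ be $b(o)$ at $o$, $b(v)-1$ at the other points of $X$, and $1$ elsewhere. By hypothesis,
$$c(v)+\mathrm{surplus}_R(v)\le \mathrm{cap}(v)\quad\text{for all }v.$$

Suppose $c(v)>\mathrm{cap}(v)$. Then $R$ contains an arc $(u,v)$. Since $v$ has at least two children, it has a child $x$ whose subtree avoids $u$. Make $u$ the parent of $x$, prefix the arc $(u,v)$ to the walk representing $vx$, and delete this arc from $R$. We still have an arborescence, and the left side of the inequality is unchanged at every vertex.

Since $R$ shrinks, repeating this step ends with $c\le\mathrm{cap}$. Each vertex outside $X$ now has at most one child and can be deleted or bypassed. □

**Perturbation.** Let $r\ge4k$ be a power of two with $r=\Theta(1/\epsilon)$, large enough for the estimates below. A spanning tree of cost at most twice that of the MST can be found in deterministic linear time (Chan [11], with [15] for the MST of a sparse graph). Scale the instance so that this tree costs $rn$. A doubled MST shortcuts to a path, so $rn/2\le\mathrm{OPT}\le2rn$.

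Move each point to a nearest integer point. Replace each group of coinciding points by a single point with bound $2+\sum(b(v)-2)\ge3$, the sum being over the group. Radix sort does this in time $O(rn)$.

Direct an optimum tree away from a root and move it with the points, dropping loops. Lemma 2 shows that the new optimum is at most $\mathrm{OPT}+\sqrt k\,n$. Conversely, a path through a group leaves exactly $2+\sum(b(v)-2)$ units of degree unused. So any feasible tree of the new instance gives one of the old instance, at extra cost at most $\sqrt k\,n=O(\mathrm{OPT}/r)$.

From now on $X$ and $b$ refer to the new instance. Let $T$ be an optimum tree for it, rooted at an arbitrary point $o$, and put
$$w=\mathrm{cost}(T)=\Theta(rn).$$
After a translation, $X\subseteq\{0,\dots,\Delta-1\}^k$ for a power of two $\Delta\le2w$.

**Dissection.** Fix a *shift* $a\in\{0,\dots,\Delta-1\}$. The *sides* are the numbers $1,2,4,\dots,2\Delta$. A *cell* of side $\sigma$ is a cube
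$$\sigma z-(a+\tfrac12)(1,\dots,1)+[0,\sigma)^k,\qquad z\in\mathbb Z^k,$$
that contains a point of $X$. The cells form a tree under inclusion. Each leaf is a unit cube centered at a point of $X$, and we identify it with that point.

A closed walk around $T$ splits into $O(w/\sigma)$ arcs of length at most $\sigma$. Hence
$$\text{there are }O(w/\sigma)\text{ cells of side }\sigma. \tag{1}$$

For a pair $e=uv$ of distinct points, $L(e)$ is the largest side at which $u$ and $v$ lie in different cells. The pair *leaves* a cell $C$ if exactly one of $u,v$ is in $C$.

Place a node at the center of each cell. Join each cell to its parent by a *vertical link*. Join two cells of equal side $\sigma$ by a *lateral link* if their centers are at distance at most $2r\sigma$. A link *leaves* $C$ if exactly one of its two cells is contained in $C$. By (1), all cells and links can be built by radix sort, one side at a time, in time $O(r^kw)$.

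**Definition 3 (Price).** *Let $C$ have side $L=2^i$. At $C$, the link from $C$ to its parent has price 1. A lateral link that leaves $C$, has length $\ell$ and joins cells of side $\sigma$ has price*
$$1+\log\frac{\ell}{\sigma}+\log^+\frac{L}{r\sigma}.$$
*A multiset of links leaving $C$ is* admissible *if its total price is at most*
$$W_i=c_0\bigl(r^{k-1}+\log(i+2)\bigr),$$
*where $c_0$ is a sufficiently large constant.*

A *routed tree* is a feasible tree together with, for each edge, a walk along links between its endpoints. Its length is the total length of the walks. It is *light* if for every cell $C$ the links leaving $C$, counted once per traversal, form an admissible multiset.

**Theorem 4 (Structure Theorem for DRMST).** *For the perturbed instance, one can compute $r+1$ shifts in time $O(r^2n)$ such that at least one of them admits a light routed tree of length at most $(1+O(1/r))w$.*

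### 2.1 Dynamic Programming Algorithm

We derive Theorem 1 from the Structure Theorem.

**Lemma 5.** *A cell of side $L=2^i$ has $2^{O(W_i)}$ admissible multisets, and they can be listed in time $2^{O(W_i)}$.*

**Proof.** Consider the lateral links leaving the cell that have side $\sigma$ and satisfy $2^m\le\ell/\sigma<2^{m+1}$. The inner end is within distance $2^{m+1}\sigma$ of the boundary, so there are $O((L/\sigma)^{k-1}2^m)$ choices for it. There are then $O(2^{mk})$ choices for the outer end. Put $x_\lambda=2^{-(k+2)\mathrm{price}(\lambda)}\le1/2$. Summing over all links that leave the cell gives
$$\sum_\lambda x_\lambda\le1+O(1)\sum_{m\ge0}2^{-m}\sum_{\sigma\le L}(L/\sigma)^{k-1}\min\{1,(r\sigma/L)^{k+2}\}=O(r^{k-1}).$$
The number of admissible multisets is therefore at most
$$2^{(k+2)W_i}\prod_\lambda(1-x_\lambda)^{-1}=2^{O(W_i)}.$$

A lateral link of price at most $W_i$ has side at least $L/(r2^{W_i})$, so all such links are found by scanning $2^{O(W_i)}$ subcells. Admissibility is closed under taking submultisets, so backtracking lists the multisets. □

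We use the following result of Bodlaender, Cygan, Kratsch and Nederlof [7, Theorem 3.7]. Let $\mathcal A$ be a list of weighted partitions of a $t$-element set. In time $|\mathcal A|2^{O(t)}$ one can deterministically find a sublist of at most $2^t$ members with this property: for every partition $Q$, the least weight of a member whose join with $Q$ has a single block is the same in both lists. Only the order of the weights matters. We call this *reducing* the list.

A *fragment* for a cell $C$ is a multigraph on the points in $C$ and some extra vertices of degree one, called *stubs*. The points obey their degree bounds, each stub has a position in $\mathbb R^k$, and each component contains a stub. The root $o$ carries a permanent stub, the *anchor*, which does not count toward its degree.

To *splice* two stubs, connect them by a segment, add its length to the cost, and suppress the two resulting vertices of degree two. The result is discarded if it has a component without a stub. The anchor is never spliced. We store a fragment by its cost, the partition of its stubs into components, and back pointers.

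For each cell $C$ and admissible multiset $M$ we compute a table of fragments. Apart from the anchor, these have one stub for each element of $M$, placed at the midpoint of that link. The tables are filled bottom-up.

1. If $C$ is a point $v$, start with $v$ attached at no cost to $g$ stubs located at $v$. Try every $g\le\min(b(v),|M|)$. Otherwise, try every choice of an admissible multiset for each child, and form all disjoint unions of one fragment from each corresponding table.
2. For each element of $M$, add an edge of length zero at its midpoint. Its two ends are stubs, called *inner* and *outer*.
3. Splice in pairs all stubs other than the outer stubs and the anchor. To do so, keep one list for each set of stubs not yet spliced. Process these sets by decreasing size, reducing each list and then trying every next splice.
4. Take the union of the final lists over all choices in step 1, and reduce it.

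A cell of side $2^i$ involves $O(W_i)$ stubs, because every price is at least 1. By Lemma 5 the cell takes time $2^{O(W_i)}$. By (1), the total time is
$$\sum_{i\ge0}O(rn/2^i)\cdot2^{O(r^{k-1})}(i+2)^{O(1)}=2^{O(r^{k-1})}n.$$

At the root cell only the anchor remains. Each entry there is a connected multigraph on $X$ obeying the bounds. By the triangle inequality, any spanning tree of it is a feasible tree of no greater cost.

Conversely, consider a light routed tree. It determines the multiset $M$ at every cell, and the following splices at a cell $C$. Two stubs that represent the same traversal of a link are spliced at no cost. The other stubs to be spliced are paired according to the visits of the walks to the node $C$, including the ends of walks when $C$ is a point. Each such splice costs at most half the total length of the links involved. This schedule builds the tree at a cost no greater than its routed length.

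Now follow the schedule through the algorithm. At any reduction, the rest of the schedule connects the current stubs according to some partition $Q$. The final graph is connected exactly when the join of $Q$ with the fragment's partition has one block. So a dropped fragment can be replaced by a retained one, keeping the final graph connected and not raising its cost. The cheapest entry at the root therefore costs at most the length of any light routed tree.

Running this program for the $r+1$ shifts of Theorem 4, keeping the best tree and undoing the perturbation proves Theorem 1.

### 2.2 Proof of Structure Theorem

Direct $T$ away from $o$. A node is *free* if its degree is less than its bound, and *full* otherwise. A full node $v\ne o$ has at least two children, since $b(v)\ge3$. For each such node we choose one outgoing edge and call it the *successor* of the edge entering $v$. Lemma 7 below specifies the choice. Put $K=10k$ and $\beta=K/(K-1)$, so that $\beta^{2k+2}\le3/2$.

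**Definition 6 (Chain, dominant edge).** *The* chain *of an edge $e$ is the path $e=e_0,e_1,\dots$ obtained by following successors. It ends at a free node $z(e)$, and its length is $\rho(e)$. An edge $f$ is* dominant *if $\rho(f)\le K|f|$. Let $j(e)$ be the least $j$ for which $e_j$ is dominant, and put*
$$D(e)=|e_{j(e)}|,\qquad q(e)=\beta^{j(e)},\qquad s(e)=D(e)/q(e)^{2k}.$$

The last edge of a chain is dominant, so $j(e)$ exists. If $e_m$ is not dominant, then $\rho(e_{m+1})=\rho(e_m)-|e_m|>\rho(e_m)/\beta$. Hence
$$s(e)\le D(e)\le\rho(e)\le Kq(e)D(e). \tag{2}$$

**Lemma 7.** *The successors can be chosen so that $\sum_{e\in T}q(e)^{2k+2}D(e)\le4w$.*

**Proof.** Choose them independently and uniformly. Given $f$ and $j$, at most one edge $e$ has $e_j=f$, and such an edge exists with probability at most $2^{-j}$. The expected sum is therefore at most $\sum_f|f|\sum_{j\ge0}(3/4)^j=4w$. □

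Fix such a choice. It does not depend on the shift. By (2), $\sum_e\rho(e)=O(w)$.

**Lemma 8 (Packing Lemma for DRMST).** *Let $j\ge0$ and $D>0$. A ball of radius $D$ meets $O(\beta^{kj})$ edges $e\in T$ with $j(e)=j$ and $D\le D(e)<2D$.*

**Proof.** Let $\mathcal D$ be the set of dominant edges with length in $[D,2D)$. Edges of $\mathcal D$ with the same end node $z(\cdot)$ all lie on the chain of the highest among them. That chain has length less than $2KD$, so there are at most $2K$ of them.

Suppose $f,f'\in\mathcal D$ and $z(f)\ne z(f')$. Then one of $f,f'$ separates $z(f)$ from $z(f')$ in $T$. Indeed, otherwise both nodes lie below both edges. The lower edge then lies on the chain of the upper one, which forces $z(f)=z(f')$.

Exchanging the separating edge for $z(f)z(f')$ gives a feasible tree, since both nodes are free. As $T$ is optimum, $|z(f)z(f')|\ge D$.

An edge $e$ counted in the lemma is determined by $e_j\in\mathcal D$. By (2), the node $z(e_j)=z(e)$ is within distance $O(\beta^jD)$ of the center of the ball. A volume bound now gives the claim. □

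The doubled edges will be rerouted along a graph that the algorithm knows. The next two lemmas supply this graph and the shifts. They are proved in Section 2.3.

**Lemma 9 (Spanner).** *In time $O(rn)$ one can construct a graph $\Gamma$ on $X$ with $\mathrm{cost}(\Gamma)=O(w)$, in which any two points $u,v$ are joined by a path of length $O(|uv|)$.*

Order the edges of $\Gamma$ by nondecreasing length, by radix sorting their squared lengths.

**Definition 10 (Penalty).** *Fix a shift $a$. For $e\in\Gamma$, let $\tau(e)$ be the least side $\tau\ge|e|$ at which some earlier edge has its endpoints in the same pair of cells as $e$. Put $\tau(e)=\infty$ if there is no such side. For a side $L\ge|e|$ let*
$$\pi(e,L)=\frac1r+[L\ge r|e|]\,|e|+[\tau(e)\le L]\,\min\Bigl\{\tau(e),\frac{(L/r)^2}{\tau(e)}\Bigr\},$$
*where brackets denote indicators. The* penalty *of the shift is*
$$\Pi(a)=\sum_{e\in\Gamma}\ \sum_{\text{sides }L:\ |e|\le L\le L(e)}\pi(e,L).$$

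**Lemma 11 (Shifts).** *In time $O(r^2n)$ one can compute shifts $a_0,\dots,a_r$ such that, when one of them is picked uniformly at random:*

*(a) for every pair $e$ of distinct points and every $0<x\le r|e|$, we have $\Pr[L(e)\ge x]\le2k|e|/x$;*

*(b) the expected penalty is $O(w/r)$.*

**Proof of the Structure Theorem.** Pick one of these shifts at random. We build a directed multigraph out of links and apply Lemma 2 to it.

**Step 1: Choosing the doubled edges.** Mark an edge $e\in T$ if any of the following holds.

- (M1) $L(e)\ge r\min\{|e|,s(e)\}$.
- (M2) $q(e)^{2k}\ge r$.
- (M3) Condition (M2) fails, and some $e'\in T$ with $D(e')\ge r^2D(e)$ has an endpoint within distance $\sqrt k\,D(e)$ of an endpoint of $e$.

Let $Z$ be the union of the chains of the marked edges.

Summing Lemma 8 over all $j$ with $\beta^{2kj}<r$ gives the following fact.

(∗) A ball of radius $O(D)$ meets $O(\sqrt r)$ edges that fail (M2) and have $D\le D(e)<2D$.

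**Claim 1.** $\mathbb E\,\mathrm{cost}(Z)=O(w/r)$.

*Proof.* It suffices to bound the expected sum of $\rho(e)$ over the marked edges.

By Lemma 11(a) and (2), condition (M1) has probability $O(\rho(e)/(rs(e)))$. The expected contribution of $e$ is thus
$$O\bigl(\rho(e)^2/(rs(e))\bigr)=O\bigl(q(e)^{2k+2}D(e)/r\bigr).$$
An edge satisfying (M2) has $\rho(e)\le Kq(e)^{2k+1}D(e)/r$. By Lemma 7, both contributions sum to $O(w/r)$.

For (M3), fix $e'$ and a power of two $D\le D(e')/r^2$. By (∗), the edge $e'$ causes $O(\sqrt r)$ edges with $D\le D(e)<2D$ to be marked. By (2), each has $\rho(e)=O(\sqrt r\,D)$. The sum over $D$ is $O(D(e')/r)$, and the sum over $e'$ is $O(w/r)$ by Lemma 7. □

**Step 2: Routing the other edges.** For a pair $e=uv$ and a real number $\sigma\ge|e|/r$, define the *$\sigma$-route* of $e$ as follows. If $\sigma>L(e)$, it is the path of vertical links from $u$ to $v$. Otherwise let $\hat\sigma$ be the least side that is at least $\sigma$. The route climbs from $u$ to its cell of side $\hat\sigma$, crosses to the cell of that side containing $v$, and descends to $v$. The lateral link exists, because its length is at most $|e|+\sqrt k\,\hat\sigma\le2r\hat\sigma$.

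Routes have three properties.

- (R1) The length is at most $|e|+O(\sigma)$. This is because a climb to side $\hat\sigma$ has length $\sqrt k(\hat\sigma-1)/2$, and $\hat\sigma-1\le2\sigma$. A purely vertical route climbs only to side $2L(e)<2\sigma$.
- (R2) If $e$ leaves $C$, exactly one link of the route leaves $C$. Otherwise none does.
- (R3) If $C$ has side $L$, that link has price at most $O(1)+\log^+(|e|/\sigma)+\log^+(L/(r\sigma))$.

Give each $e\in T\setminus Z$ its $\sigma(e)$-route, directed like $e$, where
$$\sigma(e)=\max\Bigl\{\frac{\rho(e)}r,\ \frac{(L(e)/r)^2}{s(e)}\Bigr\}.$$

**Claim 2.** *These routes have expected total length at most $(1+O(1/r))w$. At every cell their total price is $O(r^{k-1})$.*

*Proof.* An edge outside $Z$ fails (M1). By (R1) and Lemma 11(a), its expected extra length is at most a constant times
$$\frac{\rho(e)}r+\sum_{\text{sides }L<r\min\{|e|,s(e)\}}\frac{|e|}L\cdot\frac{L^2}{r^2s(e)}=O(\rho(e)/r).$$
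These terms sum to $O(w/r)$.

Let $C$ have side $L$, and let $e\notin Z$ leave $C$. Put $\theta=rs(e)/L$. Since $L\le L(e)<rs(e)$, we have $\theta>1$. We bound the price of $e$ at $C$ in two ways.

First, $\sigma(e)\ge L/(r\theta)=s(e)/\theta^2$, and $|e|\le Kq(e)^{2k+1}s(e)$ by (2). So (R3) bounds the price by $O(1+j(e)+\log\theta)$. Second, $\sigma(e)\ge\rho(e)/r$ and $\rho(e)\ge\max\{|e|,L/r\}$. So (R3) also bounds the price by $O(\log r)$.

Consider the edges with $D(e)<L$. Group them by $j=j(e)$ and $t=\lfloor\log\theta\rfloor\ge0$. Within a group, $D\le D(e)<2D$ for $D=2^t\beta^{2kj}L/r$, and $D<L$. Each of these edges meets the boundary of $C$, which is covered by $O((L/D)^{k-1})$ balls of radius $D$. By Lemma 8, the size of the group is
$$O\bigl(\beta^{kj}(L/D)^{k-1}\bigr)=O\bigl(r^{k-1}2^{-t}\beta^{-kj}\bigr).$$
Multiplying by $O(1+j+t)$ and summing over $j$ and $t$ gives $O(r^{k-1})$.

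Now consider the edges with $D(e)\ge L$. Any two of them have endpoints within distance $\sqrt k\,L$. They fail (M2) and (M3), so their values of $D(\cdot)$ differ by a factor less than $r^2$. Applying (∗) to $O(\log r)$ powers of two shows that there are $O(\sqrt r\log r)$ such edges. Their total price is $O(\sqrt r\log^2r)=O(r^{k-1})$. □

**Step 3: Patching the doubled edges.** Let $S=\{e\in\Gamma:L(e)\ge r|e|\}$. Let $Y\subseteq\Gamma$ consist of $S$ and, for each edge of $Z$, a shortest path in $\Gamma$ between its endpoints. By Lemma 9 and Definition 10, $\mathrm{cost}(Y)=O(\mathrm{cost}(Z)+\Pi)$.

We form a *set* $U$ of links, without repetitions, by treating each $e=uv\in Y$ as follows.

1. If $e\notin S$, add its $|e|$-route.
2. Suppose $e\in S$ and $\tau(e)\le L(e)/r$. There is an earlier edge $e'=u'v'$ such that $u,u'$ share a cell of side $\tau(e)$, and so do $v,v'$. Add the vertical paths from $u$ to $u'$ and from $v$ to $v'$.
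3. If $e\in S$ and $L(e)/r<\tau(e)\le L(e)$, add its $\sigma$-route with $\sigma=\max\{|e|,(L(e)/r)^2/\tau(e)\}$.
4. If $e\in S$ and $\tau(e)>L(e)=2^m$, add its $\sigma$-route with $\sigma=\max\{|e|,2^m/(r(m+1)^2)\}$.

**Claim 3.** *The set $U$ connects the endpoints of every edge of $Z$, and $\mathbb E\,\mathrm{cost}(U)=O(w/r)$.*

*Proof.* In case 2, the endpoints of $e'$ lie in the same two distinct cells as those of $e$. Hence $L(e')=L(e)$. As $|e'|\le|e|$, it follows that $e'\in S$. Induction along the order now shows that $U$ connects the endpoints of every edge of $Y$, and hence of $Z$.

By (R1), each edge costs $O(|e|)$ plus an extra term in cases 2–4. In cases 2 and 3 the extra term is $O(\pi(e,L(e)))$.

At most one edge between any two sibling cells falls under case 4, since a later one would have $\tau(e)\le L(e)$. By (1), the extra terms of case 4 sum to
$$\sum_{m\ge0}O(w/2^m)\cdot\frac{2^m}{r(m+1)^2}=O(w/r).$$
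Thus $\mathrm{cost}(U)=O(\mathrm{cost}(Z)+\Pi+w/r)$. Apply Claim 1 and Lemma 11(b). □

**Claim 4.** *The links of $U$ that leave a cell $C$ of side $L=2^i$ have total price $O(r^{k-1}+\log(i+2))$.*

*Proof.* At most one of these links is vertical. Every route in $U$ has $\sigma\ge|e|$, so every lateral link in $U$ joins cells that touch. For each side $\tau\le L$ there are $O((L/\tau)^{k-1})$ pairs of touching cells of side $\tau$ with exactly one inside $C$. Hence there are $O(r^{k-1})$ lateral links of side at least $L/r$, each of price $O(1)$.

A lateral link of smaller side comes from an edge $e$ that leaves $C$ and has $|e|<L/r\le L(e)/r$. This edge falls under case 3 or 4, so $\tau(e)>L/r$. For each side $\tau\in[L/r,L]$, those of these edges with $\tau(e)>\tau$ occupy distinct pairs of cells of side $\tau$. So there are $O((L/\tau)^{k-1})$ of them.

It follows that, for $t\ge1$, there are $O(r^{k-1}2^{-t})$ such edges with $\tau(e)=2^tL/r\le L$. They fall under case 3 and have $\sigma\ge2^{-t}L/r$, so each has price $O(t)$. The sum over $t$ is $O(r^{k-1})$.

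There remain $O(1)$ edges with $\tau(e)>L$. In case 3 we have $\sigma\ge L(e)/r^2\ge L/r^2$. In case 4 we have $m\ge i$, so $\sigma=\Omega(L/(r(i+1)^2))$. Each of these edges has price $O(\log r+\log(i+2))$. □

**Step 4: Recovering a tree.** Let $G$ consist of the directed routes of Step 2 and two opposite arcs for each link of $U$. For every edge $(u,v)$ of $T$, there is a directed walk from $u$ to $v$ in $G$. So every point is reachable from $o$, and therefore so is every node used by $G$.

The surplus at a node outside $X$ is zero. At a point $v$ it equals the surplus of $v$ in $T\setminus Z$, which is at most $b(o)$ when $v=o$. For $v\ne o$ there are three cases.

- The edge entering $v$ is not in $Z$. Then the surplus is at most $(b(v)-1)-1$.
- It is in $Z$ and $v$ is free. Then $v$ has at most $b(v)-2$ children.
- It is in $Z$ and $v$ is full. Then its successor is also in $Z$, so at most $b(v)-2$ outgoing edges remain.

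Lemma 2 therefore gives a routed tree that uses each arc of $G$ at most once. By Claims 2 and 4 it is light, if $c_0$ is large enough. By Claims 2 and 3 its expected length is at most $(1+O(1/r))w$, so one of the shifts achieves this bound. □

### 2.3 The Spanner and the Shifts

Gudmundsson, Levcopoulos and Narasimhan [16] give a deterministic $O(m\log m)$-time algorithm for the following task. Given $m$ points in $\mathbb R^k$, it builds a graph on them that preserves all distances within a factor 2 and costs $O(1)$ times their MST. We apply it at three scales.

**Proof of Lemma 9.** Use the shift 0. Choose sides $1=\mu_0\le\mu_1\le\mu_2\le\mu_3=\Delta$ with $\mu_2=\Theta(\log(2\mu_3))$ and $\mu_1=\Theta(\log(2\mu_2))$. Choose sets $X=X_0\supseteq X_1\supseteq X_2$, where $X_t$ has one point in each cell of side $\mu_t$. Write $cQ$ for the cube $Q$ enlarged by a factor $c$ about its center. For $t=0,1,2$ and each cell $Q$ of side $\mu_{t+1}$, apply [16] to $X_t\cap3Q$. Let $\Gamma$ be the union of the results.

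*Time.* For each $t$, a point takes part in at most $3^k$ calls, and each call has at most $(3\mu_{t+1})^k$ points. For $t=1,2$, the time is $O((w/\mu_t)\log(2\mu_{t+1}))=O(w)$ by (1). For $t=0$, there are at most $2^{(3\mu_1)^k}=\Delta^{o(1)}$ inputs up to translation. We solve each once and store the answers in a table. All edges have length at least 1, so the cost bound below also bounds the time for copying the answers.

*Cost.* Consider the connected pieces of $T\cap5Q$ that meet $3Q$. If there is more than one, each reaches the boundary of $5Q$ and so has length at least $\mu_{t+1}$. The pieces can be connected by one segment of length $O(\mu_{t+1})$ per piece. An MST costs at most twice any Steiner tree, so the MST of $X_t\cap3Q$ costs $O(1)$ times the length of $T\cap5Q$. The cubes $5Q$ overlap $O(1)$ times, and the total is $O(w)$.

*Distances.* Let $u_t\in X_t$ be the point that shares a cell of side $\mu_t$ with $u$. For $t\le1$, the graph joins $u_t$ to $u_{t+1}$ by a path of length $O(\mu_{t+1})$. Given $u\ne v$, take the least $t$ with $\|u-v\|_\infty\le\mu_{t+1}$. Then $\mu_t\le|uv|$, and $u_t,v_t$ take part in a common call. This gives a path of length $O(\mu_t+|uv|)=O(|uv|)$. □

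**Proof of Lemma 11.** Let $p=r+1$, which is odd. For an integer $a$ to be chosen, put
$$a_h=(a+\lfloor h\Delta/p\rfloor)\bmod\Delta,\qquad 0\le h<p.$$

Part (a) holds for every $a$. We may assume $x\le\Delta$. Let $\sigma$ be the least side that is at least $x$. Since $\Delta/\sigma$ is coprime to $p$, the residue of $h\Delta/p$ modulo $\sigma$ is uniform on the multiples of $\sigma/p$. The points and $\sigma$ are integral, so omitting the floor does not change the cell indices $\lfloor(\,\cdot\,+a_h)/\sigma\rfloor$. In one coordinate, the endpoints of $e$ get different indices only if this residue lies in a cyclic interval of length at most $|e|$. That has probability at most $|e|/\sigma+1/p\le2|e|/x$. Now sum over the coordinates.

For part (b) we fix the bits of $a$ from lowest to highest. Whatever the value of $\tau(e)$, summing geometric series gives
$$\sum_{\text{sides }L\ge|e|}\frac{\pi(e,L)}L\le\frac2r+\frac2r+\frac3r=\frac7r.$$

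Fix $h$ and $e\in\Gamma$. For a side $\sigma$ with $|e|\le\sigma\le\Delta$, let $g_\sigma$ be the number of coordinates in which the indices of the cells of side $\sigma$ containing the endpoints differ. Put
$$R_\sigma=\frac7r-\sum_{|e|\le L\le\sigma}\frac{\pi(e,L)}L\ \ge0,\qquad
\Psi_\sigma=\sum_{|e|\le L\le\sigma}g_L\,\pi(e,L)+\sigma g_\sigma R_\sigma.$$
These quantities depend only on $a\bmod\sigma$. At the least side $\sigma\ge|e|$ we have $\Psi_\sigma=7\sigma g_\sigma/r\le14k|e|/r$. After that,
$$\Psi_{2\sigma}-\Psi_\sigma=(2g_{2\sigma}-g_\sigma)\,\sigma R_\sigma. \tag{3}$$

Since $\sigma\ge|e|$, two indices that differ at side $\sigma$ are consecutive. They still differ at side $2\sigma$ for exactly one of the two values of the next bit of $a$. So (3) averages to zero over that bit. We choose the bit that makes the sum of (3) nonpositive, summing over all $h$ and all $e$ with $|e|\le\sigma$.

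We have $g_L\ge1$ whenever $L\le L(e)$. Edges longer than $\Delta$ contribute no penalty, and any other edge contributes at most $\Psi_\Delta$. Hence
$$\sum_h\Pi(a_h)\le p\cdot14k\,\mathrm{cost}(\Gamma)/r=O(pw/r),$$
which is part (b).

It remains to bound the time. Call $(h,e)$ *active* at side $\sigma$ if $|e|\le\sigma$ and $g_\sigma>0$. Only active pairs contribute to (3), and once $g_\sigma=0$ it stays zero. For each $h$, we update $\tau(\cdot)$ and $R_\sigma$ by radix sorting the active edges by their pairs of cells and finding the earliest edge of each group. This takes time linear in their number, plus $O(\Delta/\sigma)$.

Because of the term $1/r$ in $\pi$, the number of active pairs over all sides is at most $r\sum_h\Pi(a_h)=O(pw)$. Also $\Gamma$ has $O(w)$ edges. The total time is $O(pw)=O(r^2n)$. □

## 3 Dependence on $\epsilon$

Write $\mathrm{OPT}_d$ for the optimum when all bounds equal $d$, and MST for the cost of an unrestricted minimum spanning tree.

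**Theorem 12.** *Fix $k\ge2$, an integer $d$ with $3\le d\le2k-1$, and $\delta>0$. There are a constant $c>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to point sets in $\mathbb R^k$ with these properties:*

- *If the formula is satisfiable, then $\mathrm{OPT}_d=\mathrm{MST}$.*
- *If every assignment violates at least $\delta m$ clauses, then $\mathrm{OPT}_d\ge(1+c\,m^{-1/(k-1)})\,\mathrm{MST}$.*

Taking $\epsilon=\frac c2m^{-1/(k-1)}$, a scheme with running time $2^{o(1/\epsilon^{k-1})}\mathrm{poly}(n)$ would distinguish the two cases in time $2^{o(m)}$.

There is also a consequence for exact 3SAT, similar to one drawn in [4] for Steiner trees. Dinur [12] reduces 3SAT with $m$ clauses to gap 3SAT with $m\,\mathrm{polylog}\,m$ clauses. So a running time of $2^{O(1/\epsilon^\alpha)}\mathrm{poly}(n)$ with $\alpha<k-1$ would solve 3SAT in time $2^{O(m^\gamma)}$ for some $\gamma<1$.

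**Proof. Step 1: Drawing the formula.** By the standard reduction of [25] (see [8, Lemma 3]), we may assume that each variable occurs at most three times and each clause has at most three literals. This changes $m$ and $\delta$ by constant factors.

For $k\ge3$, the cube wiring theorem [6], in the form of [8, Theorem 4], draws the incidence graph in polynomial time in a grid of side $O(m^{1/(k-1)})$. Its edges become internally disjoint grid paths, called *wires*.

For $k=2$ such a drawing exists with crossings [8, Lemma 5]. We remove them as Lichtenstein does [21]. Each crossing becomes a planar formula of constant size that copies two truth values across each other. Each variable that then occurs more than three times is split into a cycle of implications. These local changes enlarge the grid by a constant factor and preserve satisfiability. A violated new clause corrupts only $O(1)$ original wires, so the gap remains $\Omega(m)$.

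If a literal occurs three times, its negation does not occur, and we set it true and delete its clauses. Thus each literal occurs at most twice.

Magnify the drawing by a constant. Add a path, the *ground*, that snakes through it parallel to the first axis, running once beside each original grid line in that direction. Its length is $O(m^{k/(k-1)})$. Move each variable onto the nearby ground, rerouting its at most three wires locally so that two occurrences of the same literal leave on opposite sides.

Wherever else a wire meets the ground, put a new variable $y$. If the wire carries the literal $\ell$, replace $\ell$ by $y$ in its clause and add the clause $\ell\vee\bar y$ on the other part of the wire. This does not change the least number of violated clauses.

**Step 2: The points.** After another constant magnification, take all integer points of the ground and the wires. Each clause with its wires forms a *clause tree* of degree at most 3.

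Each variable is replaced by the following gadget, in local coordinates in the plane of the first two axes. The ground runs along the first axis.

- The *island* consists of the points $(4t/5,2)$ for $t=-1,\dots,6$.
- The *positive ports* are $(0,0)$ and $(0,2)$. The *negative ports* are $(4,0)$ and $(4,2)$.
- Wires of positive occurrences end at $(0,-3)$, arriving from below, or at $(0,5)$, arriving from above. Wires of negative occurrences end likewise at $(4,-3)$ or $(4,5)$.
- Each port gets $d-3$ pendant points, in distinct directions along axes $3,\dots,k$. They are at distance 1 from a ground port and $4/5$ from an island port. (Pendant points are also used to consume degree in [24].)

Reflecting the gadget accommodates either cyclic order of three wires. The magnification lets us keep the ground, the islands and the clause trees at distance at least 4 from one another, except as described within a gadget. The point set has three properties.

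(i) The pairs at distance at most 1 form a forest $F$ of maximum degree at most $d$. Its components are the ground, the islands and the clause trees, with their pendants. Ports have degree $d-1$ in $F$, and wire ends have degree 1.

(ii) The only pairs at distance at most 2 in different components are the *rungs*. A rung joins the two ports of equal sign in a gadget and has length 2.

(iii) The only pairs at distance at most 3 with exactly one point in a given clause tree are its *plugs*. A plug joins a wire end to the port facing it and has length 3.

So $F$, one rung per variable and one plug per clause form a minimum spanning tree. In particular $\mathrm{MST}=O(m^{k/(k-1)})$.

**Step 3: The gap.** Given a satisfying assignment, take the rung of each false literal and plug each clause at a true literal. Every port gains at most one edge, so $\mathrm{OPT}_d=\mathrm{MST}$.

Conversely, let $T'$ be a feasible tree. Let $\kappa(x)$ be the number of components formed by its edges of length at most $x$. Let $\kappa_0(x)\le\kappa(x)$ be the corresponding number for all pairs of length at most $x$. Then
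$$\mathrm{cost}(T')-\mathrm{MST}=\int_0^\infty(\kappa(x)-\kappa_0(x))\,dx.$$
Squared distances are multiples of $1/25$, so the integrand is constant on $[x,x+1/200]$ for $x=1,2,3$.

Suppose $\mathrm{cost}(T')\le\mathrm{MST}+t/200$. Then the integrand is at most $t$ at these three values. By (i)–(iii), the tree $T'$ misses at most $t$ edges of $F$, at most $t$ variables have no rung, and at most $t$ clauses have no plug.

Call a variable *good* if $T'$ contains one of its rungs and all edges of $F$ at its ports. All but at most $2t$ variables are good. For each good variable, pick a rung in $T'$ and make its literal false. Both ports of that rung already have degree $d$, so any plug at this variable is at a true literal.

Each variable occurs at most three times, so the assignment violates at most $t+3\cdot2t=7t$ clauses. In the second case of the theorem this forces $t=\Omega(m)$. Dividing by $\mathrm{MST}=O(m^{k/(k-1)})$ completes the proof. □

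## 4 Conclusions

Our scheme needs every bound to be at least 3, because Lemma 7 uses two children at each full node. We do not know whether the same running time is possible when bounds of 1 or 2 are mixed with larger ones. The reduction of Section 3 does not cover $d\ge2k$, and in particular it leaves open the dependence on $\epsilon$ for $d=4$ in the plane.
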